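# Second-Order Asymptotics of the Bayes Risk for the Fully Bayesian Horseshoe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact excess risk, relative to the Bayes oracle, of the horseshoe multiple testing rule with an untruncated half-Cauchy prior on the global parameter. Let $p$ be the proportion of signals among $m$ tests and let $L=\log(1/p)$. In the asymptotic framework of Datta and Ghosh (2013), the ratio of the two risks is $1+\{\mathcal K+o(1)\}/L$ with an explicit constant $\mathcal K$. The rule attains this rate at every sparsity level with $mp$ bounded away from zero, which no deterministic choice of level achieves for the Benjamini-Hochberg procedure. We also show that the largest excess risk over all signal distributions is asymptotic to $mp\log L/(4\sqrt{\pi L})$. For normal signals of variance $\psi^2$, the risk ratio tends to one if and only if $\psi^2=o(L^3)$. Finally, a data-driven cut-off for the shrinkage weights removes the term of order $1/L$.

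**Keywords:** Multiple Testing, Horseshoe Decision Rule, Bayes Oracle, Excess Risk, Full Bayes.

## 1 Introduction

Large screening studies produce many test statistics, few of which reflect real effects. The standard description of such data is the two-groups model (Efron 2008). We observe independent $Y_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,m$. Independent indicators $\nu_i$ equal one with probability $p$. If $\nu_i=0$ then $\theta_i=0$, and otherwise $\theta_i$ is drawn from a signal distribution $G$. Thus
$$\theta_i\sim(1-p)\delta_{\{0\}}+pG. \tag{1}$$
We test $H_{0i}:\nu_i=0$ against $H_{Ai}:\nu_i=1$, and the risk of a rule is its expected number of wrong decisions. The smallest risk $R_{opt}$ belongs to the Bayes oracle, which knows $p$ and $G$. Bogdan, Chakrabarti, Frommlet, and Ghosh (2011) took $G=\mathcal N(0,\psi^2)$ and gave conditions under which the Benjamini-Hochberg (BH) procedure has risk $R_{opt}(1+o(1))$.

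Carvalho, Polson, and Scott (2010) proposed testing by thresholding the shrinkage weights of the horseshoe prior. Datta and Ghosh (2013) proved that this rule has risk $O(R_{opt})$ when its global parameter $\tau$ is of the order of $p$. Ghosh, Tang, Ghosh, and Chakrabarti (2016) extended the bound to other priors and to an empirical Bayes choice of $\tau$. Ghosh and Chakrabarti (2017) improved it to $R_{opt}(1+o(1))$, and Paul and Chakrabarti (2022) treated hyperpriors on $\tau$ with restricted support. First-order minimax results for testing with such priors appear in Paul, Ghosh, and Chakrabarti (2025) and Banerjee, Castillo, and Villers (2026). Han (2026) gives higher-order expansions for estimation under squared error with an oracle choice of $\tau$.

The testing results just listed identify only the leading term of the risk. That term is insensitive to the calibration of a rule, since multiplying $\tau$ by any power of $\log(1/p)$ leaves it unchanged. The closest finer result that we know is due to Neuvial and Roquain (2012). When $p$ is a power of $1/m$, they show that BH at a level proportional to $1/\log m$ has relative excess risk $O(1/\log m)$.

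Our goal is to find the excess risk of the fully Bayesian horseshoe exactly. Write $L=\log(1/p)$, and let $\phi$ and $\Phi=1-\bar\Phi$ be the standard normal density and distribution function. For normal signals with $2L/\psi^2\to C\in(0,\infty)$ and $mp\to\infty$, Theorem 3.5 gives
$$\frac{R_{HS}}{R_{opt}}=1+\frac{\mathcal K(C)+o(1)}{L},\qquad 
\mathcal K(C)=\frac{x\phi(x)(\rho-1-\log\rho)}{2\Phi(x)-1}, \tag{2}$$
where $x=\sqrt C$ and $\rho=\bar\Phi(x)/\{x\phi(x)\}$. The theorem also covers non-normal signals and bounded $mp$. The choice $\tau\asymp p$, although it uses the unknown $p$, has excess risk larger by a factor of order at least $\log L$. Theorem 3.6 is a sharp oracle inequality that assumes nothing about $G$. Theorem 3.7 finds the exact range of $\psi$ in which the rule is optimal, and Theorem 3.8 removes the $1/L$ term by changing the cut-off.

The reason behind (2) is that the posterior of $\tau$ sets the false discovery rate of the rule to about $1/(2L)$. This is the order of the oracle's own false discovery rate.

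Our proofs use the marginal score for $\tau$, which was analysed by van der Pas, Szabó, and van der Vaart (2017). They found its null mean, rederived in Lemma 3.1. Banerjee et al. (2026) used it to locate the marginal maximum likelihood estimate of $\tau$ with a sharp constant. The monotonicity of an approximate score is a device of Johnstone and Silverman (2004). We combine these ideas with a leave-one-out form of the rule and with integration by parts under the posterior.

## 2 Horseshoe prior

The fully Bayesian horseshoe model with known unit variance is
$$Y_i\mid\theta_i\sim\mathcal N(\theta_i,1),\quad \theta_i\mid\lambda_i,\tau\sim\mathcal N(0,\lambda_i^2\tau^2),\quad \lambda_i\sim C^+(0,1),\quad \tau\sim C^+(0,1).$$
Put $\kappa_i=1/(1+\lambda_i^2\tau^2)$. For a fixed cut-off $\gamma\in(0,1)$ the decision rule is
$$\text{Reject } H_{0i}\text{ if } 1-E(\kappa_i\mid Y_1,\dots,Y_m)>\gamma. \tag{3}$$
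The usual choice, and the one in (2), is $\gamma=1/2$. We write $\beta=(1-\gamma)/\gamma$, and $R_{HS}$ denotes the risk of (3) under (1).

Throughout, $s=y^2/2$ and $D=z+\tau^2(1-z)$. Define
$$I_\tau(y)=\frac\tau\pi\int_0^1\frac{z^{-1/2}e^{zs}}{D}\,dz,\qquad J_\tau(y)=\frac\tau\pi\int_0^1\frac{z^{1/2}e^{zs}}{D}\,dz .$$
The substitution $z=1-\kappa$ shows that, given $\tau$, an observation has density $\phi I_\tau$ and weight $E(1-\kappa\mid y,\tau)=J_\tau(y)/I_\tau(y)$.

By symmetry it suffices to study the first test. Let $\Pi$ be the posterior of $\tau$ given $Y_2,\dots,Y_m$, and let $\langle\cdot\rangle$ denote expectation under $\Pi$. By Bayes' formula, the weight in (3) for $i=1$ is $w(Y_1)$, where
$$w(y)=\langle J_\tau(y)\rangle/\langle I_\tau(y)\rangle .$$
This is the mean of $z$ under an exponential tilt of a measure with support $[0,1]$. It is therefore continuous and strictly increasing in $|y|$, with limit one. Hence the rule rejects when $|Y_1|>T$, where $T=\inf\{y\ge0:w(y)>\gamma\}$ is independent of $(\nu_1,Y_1)$.

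Let $Y^*$ have the signal law $G*\mathcal N(0,1)$, with density $f_1$, independently of $T$. The error probabilities and the risk are
$$t_1=2E\bar\Phi(T),\qquad t_2=P(|Y^*|\le T),\qquad R_{HS}=m\{(1-p)t_1+pt_2\}.$$

## 3 Theoretical Results

Section 3.1 describes the oracle and the asymptotic framework. Section 3.2 gives concentration inequalities for $T$. Sections 3.3 and 3.4 treat the two kinds of error, and Section 3.5 contains the main theorems. Section 3.6 makes comparisons and improves the cut-off.

### 3.1 Bayes Oracle

Let $n=mp$. The following assumption is in force throughout.

**Assumption 3.1.** *As $m\to\infty$, $p\to0$ and $n\to n_\infty\in(0,\infty]$.*

The distribution $G$ may vary with $m$. The symbol $\lesssim$ means inequality up to a nonrandom constant for all large $m$. The constant does not depend on $y$ or $\tau$, nor on $G$ unless a condition on $G$ is being assumed. The letter $Z$ denotes a standard normal variable.

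The oracle rejects when $pf_1(Y_i)>(1-p)\phi(Y_i)$. Since $f_1\le\phi(0)$, it never rejects when $|Y_i|\le c_0$, where $c_0^2=2\log\{(1-p)/p\}$. Thus
$$R_{opt}\ge nP(|Y^*|\le c_0). \tag{4}$$
We also set
$$t_*=\sqrt{2L+8\log L},\qquad q=P(|Y^*|>t_*).$$
As $f_1$ is bounded, replacing $t_*$ by $c_0$ or $\sqrt{2L}$ changes $q$ by $o(1)$.

It is convenient to measure a threshold $t\ge0$ by $X(t)=2\sqrt{2L}\,\phi(t)/p$. Then
$$t^2=2L+\log(4L/\pi)-2\log X(t), \tag{5}$$
$$\bar\Phi(t)\lesssim (p/L)\{X(t)+X(t)^2\}. \tag{6}$$
For (6), use $\bar\Phi(t)\le\phi(t)/t$ if $t^2\ge L$. Otherwise use $\bar\Phi(t)\lesssim\phi(t)$ and $X(t)\gtrsim e^{L/2}$. We abbreviate $X(T)$ to $X$.

The next assumption is used only where stated. For $g=\phi$ it is the framework of Bogdan et al. (2011) and Datta and Ghosh (2013).

**Assumption 3.2.** *$G$ is the law of $\psi V$, where $V$ has a fixed, bounded, symmetric density $g$. Moreover $2L/\psi^2\to C\in(0,\infty)$, and $g$ is continuous and positive at $x=\sqrt C$.*

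Under Assumption 3.2, $q\to q_0=2P(V>x)\in(0,1)$. Since $\psi f_1(y)=Eg\{(y-Z)/\psi\}$,
$$f_1\lesssim L^{-1/2},\qquad \sqrt{2L}\,f_1(y)\to xg(x)\ \text{ whenever } y/\sqrt{2L}\to1. \tag{7}$$
The ratio $f_1(y)/\phi(y)=\int\cosh(\theta y)e^{-\theta^2/2}dG(\theta)$ increases in $|y|$. So the oracle rejects when $|Y_i|>c$, where $(1-p)\phi(c)=pf_1(c)$. By (7), $\sqrt{2L}<c<t_*$ for large $m$, and
$$X(c)\to2xg(x),\qquad R_{opt}\sim n(1-q_0). \tag{8}$$

### 3.2 Technical facts

Define $k(y)=e^s/(1+s)$, $A=(2/\pi)^{3/2}$, $\ell(\tau)=\{2\log(e/\tau)\}^{1/2}$ for $\tau\le1$, and
$$h(y)=\frac1\pi\Big\{\int_0^1z^{-3/2}(e^{zs}-1)\,dz-2\Big\},\qquad 
\xi_\tau=\tau\,\partial_\tau\log I_\tau,\qquad a_\tau=\frac{\tau h}{1+\tau h}.$$
The function $h$ increases in $|y|$ from $-2/\pi$, and $h(y)\sim e^s/(\pi s)$. Equivalently, $h(y)\phi(y)\sim A/(2y^2)$. For $\tau\le1$, $a_\tau$ is uniformly bounded and $a_\tau/\tau$ is decreasing in $\tau$.

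**Lemma 3.1.**

(a) *For all $\tau>0$, $J_\tau\le I_\tau\le e^s$ and $|\xi_\tau|\le1$. The function $\xi_\tau$ strictly increases in $|y|$, and $J_\tau/I_\tau$ increases in $\tau$.*

(b) *For $\tau\le1$, $2/\pi\le I_\tau(0)\le1$, $I_\tau(0)=1+O(\tau)$ and $J_\tau\lesssim\tau k$. Uniformly in $\tau\le 1$, as $|y|\to\infty$,*
$$J_\tau=\tau h(1+o(1)),\qquad I_\tau=I_\tau(0)+\tau h(1+o(1)).$$

(c) *For $\tau\le1$, $\sup_y|\xi_\tau-a_\tau|\lesssim\tau^{3/2}$.*

(d) *As $\tau\to0$, $Ea_\tau(Z)\sim-A\tau/\ell(\tau)$ and $Ea_\tau(Z)^2\lesssim\tau/\ell(\tau)^3$. For each $\tau_0>0$, $\sup_{\tau\ge\tau_0}E\xi_\tau(Z)<0$.*

*Proof.* (a) We have $I_\tau\le e^sI_\tau(0)$, and $I_\tau(0)$ is the prior mean of $\sqrt\kappa$. Differentiation gives $\xi_\tau(y)=-1+2E(z/D\mid y,\tau)$, where $z/D$ increases in $z$ from $0$ to $1$. The density proportional to $z^{-1/2}e^{zs}/D$ has a monotone likelihood ratio in $s$ and in $\tau$. This proves (a).

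(b) For $\tau<1$, direct integration gives $I_\tau(0)=(2/\pi)\arccos(\tau)/\sqrt{1-\tau^2}$. Now insert $z\le D\le1$ into $J_\tau(y)$ and into $I_\tau(y)-I_\tau(0)$. All four resulting bounds are asymptotic to $\tau e^s/(\pi s)$.

(c) Put
$$\tilde I_\tau=I_\tau-\tau\partial_\tau I_\tau=\frac{2\tau^3}\pi\int_0^1\frac{z^{-1/2}(1-z)e^{zs}}{D^2}\,dz .$$
The explicit formula gives $I_\tau(0)=1-2\tau/\pi+O(\tau^2)$ and $\tilde I_\tau(0)=1+O(\tau^2)$. Since $0\le1/z-1/D\le\tau^2/(zD)$ and $D\ge z$, both $|I_\tau-I_\tau(0)-\tau(h+2/\pi)|$ and $\tilde I_\tau-\tilde I_\tau(0)$ are at most a constant times
$$\tau^3\int_0^1\frac{z^{-3/2}(e^{zs}-1)}{D}dz\le\tau^3s\int_0^1\frac{z^{-1/2}}Ddz+\tau^3\int_0^1z^{-5/2}(e^{zs}-1-zs)\,dz\lesssim\tau^2s+\tau^3k .$$
Also $I_\tau\asymp1+\tau h\asymp1+\tau k$. Therefore
$$|\xi_\tau-a_\tau|=\Big|\frac1{1+\tau h}-\frac{\tilde I_\tau}{I_\tau}\Big|\lesssim\frac{\tau^2(1+s)+\tau^3k}{1+\tau k}\lesssim\tau^2\ell(\tau)^2 .$$
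The last step is immediate if $s\le\ell(\tau)^2$. Otherwise it follows from $\tau\ge e^{-s/2}$.

(d) Since $Ee^{zZ^2/2}=(1-z)^{-1/2}$ and $\int_0^1z^{-3/2}\{(1-z)^{-1/2}-1\}dz=2$, we have $Eh(Z)=0$. Hence $Ea_\tau(Z)=-\tau\int a_\tau h\phi$.

Let $t>0$ solve $\tau h(t)=1$, so that $t\sim\ell(\tau)$, and fix a small $\eta>0$. On $|y|\le(1-\eta)t$, $|a_\tau|$ is bounded by a positive power of $\tau$. The range $(1-\eta)t<|y|<(1+\eta)t$ contributes $O(\eta/t)$ to the integral. Beyond it $a_\tau\to1$ uniformly, and the contribution is asymptotic to $A/\{(1+\eta)t\}$. Letting $\eta\to0$ gives the mean. Since $e^{t^2/2}\asymp t^2/\tau$,
$$Ea_\tau(Z)^2\lesssim\tau^2\int_0^tk^2\phi+\bar\Phi(t)\lesssim\tau^2e^{t^2/2}t^{-5}+\phi(t)/t\lesssim\tau/t^3 .$$

Finally, differentiating $\int I_\tau\phi=1$ gives $E\xi_\tau(Z)=-\mathrm{Cov}\{\xi_\tau(Z),I_\tau(Z)\}$. This is negative because both functions strictly increase in $|Z|$, and it is continuous in $\tau$. For $\tau>1$ we have $\int_0^1D^{-2}dz=\tau^{-2}$ and $\int_0^1D^{-1}dz\ge2\tau^{-2}\log\tau$. Thus $E(z/D\mid y,\tau)\le e^s/(2\log\tau)$, and $E\xi_\tau(Z)\to-1$ as $\tau\to\infty$. $\square$

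We next control the score of pure noise simultaneously for all $\tau$. For independent standard normal $Z_2,\dots,Z_m$, put
$$U(\tau)=\sum_{j\ge2}\xi_\tau(Z_j),\qquad M(\tau)=\frac{mA(\tau\wedge1)}{\ell(\tau\wedge1)} .$$

**Lemma 3.2.** *For each $\delta\in(0,1/2]$ there are $\tau_\delta>0$ and random variables $\Delta_\delta\ge0$, with $E\Delta_\delta^r\lesssim1/\log m$ for every $r\ge2$, such that*
$$|U(\tau)+M(\tau)|\le\delta M(\tau)+\Delta_\delta\qquad(\tau\le\tau_\delta).$$
*With $\Delta=\Delta_{1/2}$ and some constant $c_1>0$, we also have $U\le-c_1M+\Delta$ and $|U|\lesssim M+\Delta$ for all $\tau>0$.*

*Proof.* Let $\tau_j=2^{-j}\tau_\delta$ for $j\ge0$, with $M_j=M(\tau_j)$ and $\ell_j=\ell(\tau_j)$. Let $W_j$ be the centred version of $\sum_{i\ge2}a_{\tau_j}(Z_i)$.

For $\tau_{j+1}\le\tau\le\tau_j$, the sum $\sum_ia_\tau(Z_i)/\tau$ lies between its values at the two endpoints. If $\tau_\delta$ is small and $m$ is large, Lemma 3.1(d) shows that both endpoint values have mean $-M(\tau)/\tau$ up to a relative error $\delta/4$. By Lemma 3.1(c), replacing $a_\tau$ by $\xi_\tau$ costs at most $\delta M(\tau)/4$. As $M_j\le3M(\tau)$, the first claim holds with
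$$\Delta'=2\sup_j(|W_j|-\delta M_j/8)_+ .$$

The summands of $W_j$ are bounded, and its variance is $v_j\lesssim M_j/\ell_j^2$. Rosenthal's (1970) inequality gives $E|W_j|^r\lesssim v_j+v_j^{r/2}$ for $r\ge2$. We use this directly when $M_j\le1$. When $M_j>1$ we use it together with $(|W|-b)_+^r\le|W|^{4r}/b^{3r}$. The result is
$$E(\Delta')^r\lesssim\sum_j\ell_j^{-2}\min(M_j,M_j^{-1}).$$
Here $M_{j+1}\le M_j/2$. The terms with $\tau_j\le m^{-1/2}$ have $\ell_j^2\ge\log m$. The others have $M_j\gtrsim(m/\log m)^{1/2}$. So the sum is $O(1/\log m)$.

For $\tau>\tau_\delta$ we have $M\asymp m$, $|U|\le m$, and $E\xi_\tau(Z)\le-c'$ for some $c'>0$. Let $d_m$ be the Kolmogorov distance between the empirical law of the $|Z_j|$ and the law of $|Z|$. Lemma 3.1(a) gives $|U-EU|\le2(m-1)d_m$ for all $\tau$. Put $\Delta_\delta=\Delta'+(m-1)(2d_m-c'/2)_+$. The added term has exponentially small moments, by the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality $P(d_m>u)\le2e^{-2(m-1)u^2}$ (Massart 1990). $\square$

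For every $\theta$, $|\theta+Z|$ is stochastically at least $|Z|$. We may therefore couple the data with the $Z_j$ so that $|Y_j|=|Z_j|$ for nulls and $|Y_j|\ge|Z_j|$ for signals, with the $Z_j$ independent of the indicators. Let $K=\sum_{j\ge2}\nu_j$ and $B=1+2K+\Delta$. Then $EB^r\lesssim n^r$ for every $r\ge 1$.

The logarithmic derivative of the density of $\log\tau$ under $\Pi$ is
$$S(\tau)=\frac{1-\tau^2}{1+\tau^2}+Q(\tau)+U(\tau),\qquad Q(\tau)=\sum_{j\ge2}\{\xi_\tau(Y_j)-\xi_\tau(Z_j)\}\in[0,2K].$$
Thus $S\le B-c_1M$ and $|S|\lesssim B+M$. For fixed data, $S$ and $M$ are bounded and the density of $\log\tau$ is $O(\tau\wedge\tau^{-1})$. Integration by parts gives $\langle S\rangle=0$ and $\langle MS\rangle=-\langle\tau M'\rangle\ge-\frac32\langle M\rangle$. It follows that $c_1\langle M^2\rangle\le(B+\frac32)\langle M\rangle$. We record the two conclusions:
$$\langle S\rangle=0,\qquad\langle M^2\rangle\lesssim B^2 . \tag{9}$$

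The next two theorems bound the threshold from the two sides. Both hold uniformly in $G$.

**Theorem 3.1.** *We have $X\lesssim(1+B/n)^2$. Consequently $EX^r\lesssim1$ for every $r\ge1$, and $t_1\lesssim p/L$.*

*Proof.* Let $\bar B=1+B/n$ and $\bar\tau=\langle\tau1\{\tau\le1\}\rangle$. For $\tau\le1$ we have $\tau\lesssim p+M(\tau)\sqrt L/m$. By (9),
$$\bar\tau\lesssim p\sqrt L\,\bar B,\qquad\Pi(\tau>1)\lesssim p^2\bar B^2 . \tag{10}$$
Suppose $\Pi(\tau>1)\le1/2$. Then $\langle I_\tau(T)\rangle\ge1/\pi$, and $w(T)\ge\gamma$ yields
$$1\lesssim\langle J_\tau(T)\rangle\lesssim\bar\tau k(T)+e^{T^2/2}\,\Pi(\tau>1).$$
The outer inequality is trivial if $\Pi(\tau>1)>1/2$. Multiplying by $\sqrt L\phi(T)/p$ and using (10), we get
$$X\lesssim L\bar B/(1+T^2)+\bar B^2 .$$
If $T^2\ge L$, this proves the bound. Otherwise $L\lesssim X^{1/2}$, so $X\lesssim X^{1/2}\bar B+\bar B^2$, which also proves it. The claim about $t_1$ follows from (6). $\square$

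Let $\mathcal G(\tau')$ be the event that $S(\tau)\ge1/2$ for all $\tau\le\tau'$. On this event, shifting the density of $\log\tau$ gives
$$\Pi(\tau\le u\tau')\le\sqrt u\;\Pi(\tau\le\tau'),\qquad 0<u\le1 . \tag{11}$$

**Theorem 3.2.** *For a small enough constant $\epsilon>0$, the following hold.*

(i) *$\mathcal G(\epsilon/m)$ always occurs, and $X\gtrsim1/(n\log m)$.*

(ii) *$\mathcal G(\epsilon\sqrt L/m)$ fails with probability $O(1/\log m)$. On this event, $X\gtrsim L/(n\log m)$.*

(iii) *If $q\ge1/L$, then $\mathcal G(\epsilon qp\sqrt L)$ fails with probability $O(1/(nq))$. On this event, $X\gtrsim q$.*

*In particular, if $q$ is bounded away from zero, then $E(\log X)^2\lesssim1$.*

*Proof.* By Lemma 3.1(a,b) there is a constant $y_0$ such that, for $y\ge y_0$,
$$J_\tau-\gamma I_\tau\ge\tfrac12(1-\gamma)\tau h-1\quad(\tau\le1),\qquad J_\tau-\gamma I_\tau\ge0\quad(\tau>1).$$
On $\mathcal G(\tau')$ with $\tau'\le 1$, (11) with $u=1/4$ gives $\bar\tau\ge\tau'\,\Pi(\tau\le1)/8$. Hence $w(y)>\gamma$ as soon as $y\ge y_0$ and $(1-\gamma)\tau'h(y)>16$. For small $\tau'$ this implies $\phi(T)\gtrsim\tau'/\ell(\tau')^2$, which gives all three bounds on $X$. It remains to check the events.

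(i) Lemma 3.1(c) gives $\xi_\tau\ge-O(\tau)$, so $S(\tau)\ge1-O(m\tau)$ for $\tau\le1$.

(ii) Since $L\lesssim\log m$, we have $M(\epsilon\sqrt L/m)\lesssim\epsilon$. By Lemma 3.2 and $Q\ge0$, the event occurs whenever $\Delta\le1/4$.

(iii) Let $\tau'=\epsilon qp\sqrt L$. Then $\tau'h(t_*)\to\infty$ and $\tau'h(\sqrt L)\to0$. By Lemma 3.1(c), $Q(\tau')\ge N'/2$, where $N'$ counts the signals $j\ge2$ with $|Y_j|>t_*$ and $|Z_j|\le\sqrt L$. This count is binomial, with mean at least $nq/3$ for large $m$. So $N'\ge nq/4$ and $\Delta\le nq/32$ except on an event of probability $O(1/(nq))$.

Since $M(\tau')\lesssim\epsilon nq$, these two inequalities imply $\sum_{j\ge2}\xi_{\tau'}(Y_j)\ge nq/16$. Also $m\tau'^{3/2}=o(nq)$. The monotonicity of $a_\tau/\tau$ and Lemma 3.1(c) now give, for all $\tau\le\tau'$,
$$\sum_{j\ge2}\xi_\tau(Y_j)\ge\frac\tau{\tau'}\Big\{\sum_{j\ge2}\xi_{\tau'}(Y_j)-O(m\tau'^{3/2})\Big\}\ge0 .$$
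Thus $\mathcal G(\tau')$ occurs.

For the last claim, let $F_2$ and $F_3$ be the failure events in (ii) and (iii). Since $\log m=L+\log n$, the negative part of $\log X$ is at most a constant times
$$1+\log(2+n)1_{F_3}+(\log\log m)1_{F_2}.$$
This has a bounded second moment. Theorem 3.1 controls the positive part. $\square$

### 3.3 Type I error

Let $N$ be the number of signals $j\ge2$ with $|Y_j|>\sqrt{2L}$. When $q\to q_0>0$, define
$$X_\infty=\begin{cases}\beta q_0,&n_\infty=\infty,\\ \beta(1+N_\infty)/n_\infty,\quad N_\infty\sim\text{Poisson}(n_\infty q_0),&n_\infty<\infty .\end{cases}$$

**Theorem 3.3.** *For any sequence of signal distributions with $q\to q_0>0$, we have $nX/(1+N)\to\beta$ in probability. Consequently $X\to X_\infty$ in distribution, and*
$$mt_1\sim\frac{\beta(1+nq_0)}{2L}.$$

By (5), $T-\sqrt{2L}\to0$ in probability, so $1-t_2\to q_0$. This gives the following consequence, in which the signal distribution does not appear.

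**Corollary 3.1.** *If in addition $n\to\infty$ and $\gamma=1/2$, the Bayesian false discovery rate satisfies*
$$P(\nu_1=0\mid H_{01}\text{ is rejected})\sim\frac1{2\log(1/p)} .$$

*Proof.* (Theorem 3.3) We proceed in three steps.

*Step 1: localizing $\tau$.* Let $\mathcal W=[p/L,\,pL]$. By (9), $\Pi(\tau>pL)\lesssim B^2/(n^2L)$, which tends to zero in probability. The event $\mathcal G(p)$ has probability tending to one. This follows from Theorem 3.2(iii) if $n_\infty=\infty$, and from Theorem 3.2(ii) otherwise. On that event, $\Pi(\tau<p/L)\le L^{-1/2}$ by (11). Thus $\Pi(\mathcal W^c)=o_P(1)$. By (9) and the Cauchy-Schwarz inequality,
$$\langle(B+M)1_{\mathcal W^c}\rangle=o_P(n),\qquad\langle S1_{\mathcal W}\rangle=o_P(n). \tag{12}$$

*Step 2: the mean of $\tau$.* Fix $\eta>0$. By Lemma 3.1(c),
$$\xi_\tau(y)-1\{|y|>\sqrt{2L}\}\to0$$
uniformly over $\tau\in\mathcal W$ and $\big||y|-\sqrt{2L}\big|\ge\eta$. The density of $|Y^*|$ is at most one and $\eta$ is arbitrary. Hence $E\sup_{\mathcal W}|Q-N|=o(n)$. Inserting this and Lemma 3.2 into (12) gives, for every $\delta$,
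$$|1+N-\langle M1_{\mathcal W}\rangle|\le\delta\langle M\rangle+o_P(n).$$
Since $\langle M\rangle=O_P(n)$, the left side is $o_P(n)$.

On $\mathcal W$ we have $M(\tau)\sim mA\tau/\sqrt{2L}$ uniformly. By (12) and the bound $\tau\lesssim p+M\sqrt L/m$ for $\tau\le1$, the complement of $\mathcal W$ contributes $o_P(p\sqrt L)$ to $\bar\tau$. The ratio $(1+N)/n$ is bounded away from zero and infinity in probability. Therefore
$$mA\bar\tau/\sqrt{2L}=(1+N)(1+o_P(1)). \tag{13}$$

*Step 3: the threshold.* For fixed $r>0$, let $y_r>0$ solve $\bar\tau h(y_r)=r$. By (13), $y_r^2/(2L)\to1$ in probability and $e^{y_r^2/2}=O_P(\sqrt L/p)$. By (10), the range $\tau>1$ contributes $o_P(1)$ to both $\langle I_\tau(y_r)\rangle$ and $\langle J_\tau(y_r)\rangle$. Lemma 3.1(b) and Step 1 then give $w(y_r)\to r/(1+r)$ in probability.

As $w$ is increasing, $\bar\tau h(T)\to1/\beta$ and $T^2/(2L)\to1$ in probability. Since $h(y)\phi(y)\sim A/(2y^2)$, we obtain $\phi(T)=\beta A\bar\tau(1+o_P(1))/(4L)$. With (13), this is the first claim. The limit law follows because $N$ is binomial with mean $n(q_0+o(1))$.

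Finally, $4L\bar\Phi(T)/p=X(1+o_P(1))$. The left side is uniformly integrable by (6) and Theorem 3.1. Taking expectations gives the formula for $t_1$. $\square$

### 3.4 Type II error

Let $H(r)=r-1-\log r$. The next result applies to any threshold independent of $(\nu_1,Y_1)$, since we shall use it for several rules. The superscript $BO$ refers to the oracle.

**Theorem 3.4.** *Let Assumption 3.2 hold. Suppose that the threshold $T$ satisfies $EX^4+E(\log X)^2=O(1)$, and put $\rho_T=X/\{2xg(x)\}$. Then*
$$t_2-t_2^{BO}=-\frac{xg(x)}L\{E\log\rho_T+o(1)\}.$$
*If the thresholds for all $m$ tests have this law, the risk $R$ satisfies*
$$R-R_{opt}=\frac{nxg(x)}L\{EH(\rho_T)+o(1)\}. \tag{14}$$

*Proof.* We have $t_2-t_2^{BO}=2E\int_c^Tf_1$. By (5) and (8),
$$T-c=-\frac{2\{\log\rho_T+o(1)\}}{T+c},$$
and $T/\sqrt{2L}\to1$ in probability. Thus (7) gives
$$2L\int_c^Tf_1=-xg(x)\log\rho_T+o_P(1).$$
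The left side is bounded in absolute value by a constant times $1+|\log X|$, so we may take expectations.

As at the end of the preceding proof, (6) gives $t_1=p\{EX+o(1)\}/(2L)$. Similarly $t_1^{BO}\sim pxg(x)/L$. Hence
$$t_1-t_1^{BO}=\frac{pxg(x)}L\{E\rho_T-1+o(1)\}.$$
Combining the two errors proves (14). $\square$

### 3.5 Optimality of the horseshoe decision rule

We can now state the main result.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.2, the fully Bayesian rule (3) satisfies*
$$R_{HS}=R_{opt}+\frac{mp\,xg(x)}{L}\Big\{EH\Big(\frac{X_\infty}{2xg(x)}\Big)+o(1)\Big\}.$$
*In particular, if $mp\to\infty$ and $\rho=P(V>x)/\{xg(x)\}$, then*
$$\frac{R_{HS}}{R_{opt}}=1+\frac1L\Big\{\frac{xg(x)H(\beta\rho)}{P(|V|\le x)}+o(1)\Big\}.$$

*Proof.* Theorems 3.1 and 3.2 verify the hypothesis of Theorem 3.4. They also show that $H(\rho_T)$ has a bounded second moment. Now apply Theorem 3.3 and (8). $\square$

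Taking $g=\phi$ and $\beta=1$ gives (2). The next theorem drops every condition on the signals. The oracle in it knows $G$, which may be asymmetric or discrete.

**Theorem 3.6.** *Under Assumption 3.1, with the supremum taken over all probability distributions on $\mathbb R$,*
$$\sup_G\,(R_{HS}-R_{opt})\sim\frac{mp\,\log L}{4\sqrt{\pi L}} .$$

*Proof.* For the upper bound, it suffices to consider a sequence of distributions along which $q\to q_0\in[0,1]$. By (4) and Theorem 3.1,
$$R_{HS}-R_{opt}\le O(n/L)+nP(c_0<|Y^*|\le T).$$
The density of $|Y^*|$ at $y\ge0$ is at most $\phi(0)+\phi(y)$.

If $q_0>0$, then (5) and Theorem 3.2 give
$$E(T-c_0)_+\le\frac{E(T^2-c_0^2)_+}{2c_0}=\frac{\log L+O(1)}{2c_0}.$$
This yields the bound, because $\phi(0)/(2c_0)\sim1/(4\sqrt{\pi L})$.

Suppose $q_0=0$. For each fixed $u>1$, we have $G(|\theta|>t_*-u)\le q/\bar\Phi(u)\to0$. So the density of $|Y^*|$ on $[c_0,t_*]$ is at most $2\phi(u-1)+o(1)$. As $u$ is arbitrary,
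$$P(c_0<|Y^*|\le t_*)=o(\log L/\sqrt L).$$
The remaining probability is at most $qP(T>t_*)$, and we show that this is $O(1/L)$. Note that $X(t_*)\asymp L^{-7/2}$. There are three cases.

- If $q\le1/L$, there is nothing to prove.
- If $n\le L$, Theorem 3.2(i) gives $X\gtrsim L^{-2}$, so $T<t_*$.
- If $q>1/L$ and $n>L$, Theorem 3.2(iii) gives $qP(T>t_*)\lesssim1/n<1/L$.

For the lower bound take $G=\delta_{\{c_0\}}$, so that $q\to1/2$. This is the critical signal size of Abraham, Castillo, and Roquain (2024). The oracle rejects exactly when $Y_i>c_0$, and so $R_{opt}=n/2+O(n/\sqrt L)$. On the other hand,
$$R_{HS}\ge nE\Phi(T-c_0)-n\bar\Phi(c_0).$$
By (5) and Theorem 3.2, $2c_0(T-c_0)/\log L$ tends to one in probability and has a bounded second moment. Hence $E\Phi(T-c_0)-1/2\sim\phi(0)\log L/(2c_0)$, as required. $\square$

For very strong signals the oracle risk becomes small, while the number of false discoveries in Theorem 3.3 does not decrease. This produces a sharp boundary.

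**Theorem 3.7.** *Let Assumption 3.1 hold and let $G=\mathcal N(0,\psi^2)$, for any sequence $\psi>0$. If $\psi^2/L^3\to\zeta\in[0,\infty]$, then*
$$\frac{R_{HS}}{R_{opt}}\to1+\frac\beta4\Big(1+\frac1{n_\infty}\Big)\sqrt{\pi\zeta}.$$
*Thus $R_{HS}\sim R_{opt}$ if and only if $\psi^2=o(L^3)$, and $R_{HS}=O(R_{opt})$ if and only if $\psi^2=O(L^3)$.*

*Proof.* Passing to subsequences, we may assume that $\psi^2/L$ is bounded or tends to infinity. In the first case $\zeta=0$ and $R_{opt}\gtrsim n$ by (4), so Theorem 3.6 applies.

In the second case $q\to1$. By (5) and Theorem 3.2, $T/\sqrt{2L}\to1$ in mean. Hence
$$t_2=E\{2\Phi(T/\sqrt{1+\psi^2})-1\}\sim2\phi(0)\sqrt{2L}/\psi .$$
Together with Theorem 3.3, this gives
$$R_{HS}\sim\frac{\beta(1+n)}{2L}+\frac{2n\sqrt L}{\sqrt\pi\,\psi}.$$
The oracle threshold satisfies
$$c^2=(1+\psi^{-2})\{\log(1+\psi^2)+c_0^2\}\sim2L+2\log\psi .$$
Its expected number of false discoveries is $O(n/(\psi c))$, and $c/\psi\to0$. So $R_{opt}\sim2n\phi(0)c/\psi$.

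If $\zeta<\infty$, then $c\sim\sqrt{2L}$, and division gives the limit. If $\zeta=\infty$, the ratio is at least a constant times $\psi/(L\sqrt{L+\log\psi})$, which diverges. The last two assertions follow by taking subsequences. $\square$

### 3.6 Comparisons and a data-driven cut-off

Two familiar rules fall short of the adaptive rate in Theorem 3.5.

**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold.*

(a) *The horseshoe rule with a deterministic $\tau\asymp p$ has excess risk asymptotic to $nxg(x)\log L/(2L)$.*

(b) *The BH procedure at a deterministic level $\alpha_m$ has excess risk $O(n/L)$ only if $\alpha_m\asymp1/L$. In particular, no sequence of levels attains this rate for both $p=m^{-1/2}$ and $p=1/\log m$.*

*Proof.* (a) By Lemma 3.1(b), the threshold satisfies $\tau h(T)\to1/\beta$. So $X\asymp L^{-1/2}$ and $T-c\sim\log L/(2\sqrt{2L})$. By (6), the rule and the oracle both make $O(n/L)$ false discoveries on average. By (7), the type II errors differ by $xg(x)(1+o(1))\log L/(2L)$.

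(b) Suppose the excess risk is $O(n/L)$. By the Neyman-Pearson lemma, the risk of BH is at least that of the deterministic threshold $t$ with the same type I error. The risk of a deterministic threshold decreases up to $c$ and increases afterwards. Apply (14) to thresholds with a fixed value of $X$, and recall that $H$ diverges at $0$ and at $\infty$. It follows that $X(t)\asymp1$. Thus $mt_1\asymp n/L$, and then $t_2\to1-q_0$.

Let $F$ be the number of BH rejections after the first P-value is replaced by zero. The first hypothesis is rejected exactly when its P-value is at most $\alpha_mF/m$. This is the standard leave-one-out form of BH; see Ferreira and Zwinderman (2006). Hence $mt_1=\alpha_mEF$. Since $EF\ge n(1-t_2)\gtrsim n$, we get $\alpha_m\lesssim1/L$.

If $F=j>2(1+K)$, at least $j/2$ null P-values are at most $\alpha_mj/m$. By the binomial Chernoff bound, this has probability at most $(2e\alpha_m)^{j/2}$. So $EF\le2(1+n)+O(1)\lesssim n$, and $\alpha_m\gtrsim1/L$. $\square$

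When $n\to\infty$, the $1/L$ term in Theorem 3.5 vanishes exactly when $\gamma=\rho/(1+\rho)$. For normal signals $\rho$ is strictly decreasing in $C$, so no fixed cut-off works for two values of $C$. We therefore correct the threshold by a local count, in the spirit of the local false discovery rate (Efron 2008).

For the first test, let $T$ be the threshold for $\gamma=1/2$ and put
$$\Lambda=2mT\phi(T),\qquad b=2+\min\{T,\log(1+\Lambda)\},$$
$$N_1=\#\{j\ge2:\ T<|Y_j|\le(1+1/b)T\}.$$
Let $\hat r$ be the point of $[1/b,b]$ nearest to $bN_1/\Lambda$, with $\hat r=1$ if $T=0$. Set $\tilde T=\{(T^2-2\log\hat r)_+\}^{1/2}$, and reject $H_{01}$ when its shrinkage weight exceeds $w(\tilde T)$. The other tests are treated symmetrically. This rule uses no knowledge of $p$, $\psi$ or $g$.

**Theorem 3.8.** *Under Assumptions 3.1 and 3.2 with $mp\to\infty$, the risk $\tilde R$ of this rule satisfies*
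$$\tilde R/R_{opt}=1+o(1/L).$$

*Proof.* The rule rejects when $|Y_1|>\tilde T$, and $\tilde T$ is independent of $(\nu_1,Y_1)$. For a large constant $c_2$, let $\mathcal E$ be the event on which the following three conditions hold.

1. $1/c_2\le X\le c_2$.
2. The number of nulls $j\ge2$ with $|Y_j|>t'$ is at most $c_2n/L+n^{3/4}$, where $X(t')=c_2$.
3. For all $t\ge0$, the number of signals $j\ge2$ with $|Y_j|>t$ is within $n^{3/4}$ of $nP(|Y^*|>t)$.

The first condition fails with probability $O(1/n)$, by Theorem 3.1, Chebyshev's inequality and Theorem 3.2(iii). The count in the second has mean $c_2n(1+o(1))/(2L)$, so Chebyshev's inequality applies. For the third, use Chebyshev's inequality for $K$ and the DKW inequality given $K$. Altogether, $P(\mathcal E^c)\lesssim n^{-1/2}$.

Uniformly on $\mathcal E$ we have $T\ge t'$, $T\sim\sqrt{2L}$, $\Lambda\sim nX$, $b\to\infty$ and $b(n^{-1/4}+L^{-1})\to0$. By (7), $bN_1/n\to2xg(x)$. Thus the restriction to $[1/b,b]$ is eventually inactive, and $X(\tilde T)=\hat rX\to2xg(x)$ uniformly on $\mathcal E$.

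In all cases, $X(\tilde T)\le bX$ and $|\log X(\tilde T)|\le|\log X|+\log b$. Considering $T\le2\sqrt L$ and $T>2\sqrt L$ separately shows that $\Lambda\lesssim n(1+X)$. Hence $b\lesssim\log(2+n)+X$. Theorem 3.1 and the Cauchy-Schwarz inequality give
$$E\{b^4(1+X)^41_{\mathcal E^c}\}\lesssim n^{-1/4}\log^4(2+n)\to0 .$$
So $\tilde T$ satisfies the hypothesis of Theorem 3.4. Moreover, $H(\rho_{\tilde T})$ has a bounded second moment and tends to zero in probability. The result follows from (14) and (8). $\square$

## 4 Numerical Results

Table 1 evaluates the constants for normal signals. Its second column is the limiting bound $\{2\Phi(3\sqrt C)-1\}/\{2\Phi(\sqrt C)-1\}$ of Datta and Ghosh (2013) on the risk ratio. The entries come from the limiting formulas and are not simulation results.

| $C$ | Earlier bound | $\rho$ | $\mathcal K(C)$ | Best fixed cut-off |
|---|---|---|---|---|
| 0.25 | 2.26 | 1.753 | 0.088 | 0.64 |
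| 0.565 | 1.78 | 1.000 | 0.000 | 0.50 |
| 1 | 1.46 | 0.656 | 0.028 | 0.40 |
| 2 | 1.19 | 0.379 | 0.086 | 0.27 |
| 4 | 1.05 | 0.211 | 0.087 | 0.17 |

Table 1: Constants in the expansion (2).

The coefficient $\mathcal K(C)$ is small at all these values. It vanishes only at the root of $\bar\Phi(\sqrt C)=\sqrt C\phi(\sqrt C)$, which is about $0.565$.

## 5 Discussion

Theorem 3.3 explains the form of the excess risk. The posterior of $\tau$ in effect counts the signals beyond the threshold. The horseshoe converts that count into a density at the threshold by means of its own tail, which decays like $y^{-2}$. The quantity $\rho$ is the factor by which this conversion misses the true density, and $H(\rho)$ is the cost of the miss. Since the conversion has the right order in $L$, the fully Bayesian rule improves on the choice $\tau\asymp p$. It also adapts over a range of sparsity levels that BH cannot cover at the same rate with a deterministic level.

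Our results assume independent observations with known null variance, as does the theory of Datta and Ghosh (2013). We have not derived the second-order term when the variance is estimated. The remainders may also decay slowly, so the expansions should not be read as accurate approximations for small $m$.

## References

Abraham, K., Castillo, I., and Roquain, E. (2024). "Sharp multiple testing boundary for sparse sequences." *The Annals of Statistics*, 52(4).

Banerjee, S., Castillo, I., and Villers, F. (2026). "Multiple testing with the horseshoe." arXiv:2606.30375.

Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J. K. (2011). "Asymptotic Bayes-optimality under sparsity of some multiple testing procedures." *The Annals of Statistics*, 39(3): 1551–1579.

Carvalho, C., Polson, N., and Scott, J. (2010). "The horseshoe estimator for sparse signals." *Biometrika*, 97(2): 465–480.

Datta, J. and Ghosh, J. K. (2013). "Asymptotic properties of Bayes risk for the horseshoe prior." *Bayesian Analysis*, 8(1): 111–132.

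Efron, B. (2008). "Microarrays, empirical Bayes and the two-groups model." *Statistical Science*, 23(1): 1–22.

Ferreira, J. A. and Zwinderman, A. H. (2006). "On the Benjamini-Hochberg method." *The Annals of Statistics*, 34(4): 1827–1849.

Ghosh, P. and Chakrabarti, A. (2017). "Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems." *Bayesian Analysis*, 12(4): 1133–1161.

Ghosh, P., Tang, X., Ghosh, M., and Chakrabarti, A. (2016). "Asymptotic properties of Bayes risk of a general class of shrinkage priors in multiple hypothesis testing under sparsity." *Bayesian Analysis*, 11(3): 753–796.

Han, D. (2026). "Higher-order risk comparisons of oracle-calibrated global-local priors." arXiv:2610.24352.

Johnstone, I. M. and Silverman, B. W. (2004). "Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences." *The Annals of Statistics*, 32(4): 1594–1649.

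Massart, P. (1990). "The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality." *The Annals of Probability*, 18(3): 1269–1283.

Neuvial, P. and Roquain, E. (2012). "On false discovery rate thresholding for classification under sparsity." *The Annals of Statistics*, 40(5): 2572–2600.

Paul, S. and Chakrabarti, A. (2022). "Posterior contraction rate and asymptotic Bayes optimality for one-group shrinkage priors in sparse normal means problem." arXiv:2211.02472.

Paul, S., Ghosh, P., and Chakrabarti, A. (2025). "Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors." arXiv:2505.16428.

Rosenthal, H. P. (1970). "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables." *Israel Journal of Mathematics*, 8: 273–303.

van der Pas, S., Szabó, B., and van der Vaart, A. (2017). "Adaptive posterior contraction rates for the horseshoe." *Electronic Journal of Statistics*, 11(2): 3196–3225.
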